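# The Least Error Caused by Map Projection in the Multi-Facility Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $p$ facilities are located optimally on a flat map and then transferred to the earth. We measure the cost of this procedure by the excess of the mean great circle distance over the spherical optimum, for the worst finite weighted demand. The weights are used unchanged on the map, and the transfer depends only on the planar solution. For every spherical region with nonempty interior, including a hemisphere and the whole globe, we find the sharp order of this error as $p\to\infty$. A fixed projection that is continuously differentiable and nonsingular on some open set has error of order $p^{-1/2}$, the same order as ignoring the demand. The least error over all maps is of order $p^{-7/10}$, and an interrupted map with about $p^{1/10}$ gores attains this order. If one map must serve for every $p$, the best possible rate is $p^{-9/14}$. The last two lower bounds require no continuity or other regularity of the map.

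**Key words**

map projection; multi-facility Weber model; $p$-median; cost error; interrupted map

## 1. Introduction

The model of Weber (1909) places one facility on a plane so as to minimize its total weighted distance from given demand points. Cooper (1963) allowed several facilities, with each demand point using the nearest. Spherical versions have been studied by Drezner and Wesolowsky (1978), Litwhiler and Aly (1979), Katz and Cooper (1980), and Aykin and Babu (1987). In applications, however, a planar model is often solved with coordinates taken from a map.

Ohsawa (1995) asked what error this practice causes. He treated one facility and equirectangular maps of the Northern Hemisphere, and found that the planar solution tends to be displaced to the south. His question belongs with the study of errors due to demand aggregation, whose main subject has been the model with many facilities; see Hillsman and Rhoda (1978) and Goodchild (1979). For aggregation there are worst-case bounds that guide the preparation of the data; see Zhao and Batta (1999) and Francis, Lowe and Tamir (2000). We know of no corresponding theory for map projection with many facilities.

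Cartography has its own notion of a best map. Milnor (1969) showed that the azimuthal equidistant projection minimizes the distortion of distances on a spherical disk. Petrunin (2026) proved that the disk is the hardest convex region of given area to map. Since the optimal mean distance can be of order $p^{-1/2}$, such distortion bounds guarantee only a cost error of that order. Distortion can be reduced further by cutting the map, and van Wijk (2008) and Sharp and Crane (2018) give methods for doing so. But a cut separates customers from nearby facilities, so its benefit for location is not evident.

This paper determines, up to constant factors, how small the worst-case cost error can be made. The error is taken per unit of demand, with unchanged weights, as defined in (1) below. For any region with nonempty interior we prove the following.

(r1) A fixed projection that is continuously differentiable and nonsingular near some interior point has error of order $p^{-1/2}$ for large $p$.

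(r2) For large $p$, the least error over all maps is of order $p^{-7/10}$.

(r3) There is a single map with error $O(p^{-9/14})$ for all $p$. No single map has error $o(p^{-9/14})$.

The main work lies in the lower bounds of (r2) and (r3). They cover arbitrary maps and arbitrary rules for transferring the planar solution to the sphere. We also show that on a hemisphere, correcting the weights reduces the error to $O(p^{-1})$. By (r2), no choice of coordinates alone can do this.

Several of our devices have precedents. Auxiliary points along cuts resemble the portals of Arora, Raghavan and Rao (1998). Lifting planar segments is classical for quasi-isometries; see John (1968). Averaging over segments that miss a small crack is used by Chambolle, Conti and Francfort (2016). The second-moment estimate for Proposition 3 is akin to those of Graf, Luschgy and Pagès (2008). Our proofs do not depend on the results of these papers.

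Section 2 defines the models and the error. Section 3 constructs the maps, Section 4 gives the lower bounds, and Section 5 concludes. Auxiliary results are called Properties, and their longer proofs are in the Appendix.

Throughout, $S$ is the unit sphere and $d$ is the great circle distance. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend at most on the region.

## 2. MULTI-FACILITY MODELS AND MAP PROJECTIONS

### Spherical and planar models

Let $\Omega\subset S$ have nonempty interior. A *demand* consists of finitely many points $x_i\in\Omega$ with weights $\omega_i>0$ and total weight $W$. A *$p$-layout* is a nonempty set of at most $p$ points. The spherical model minimizes
$$g(X)=\sum_i\omega_i\,d(x_i,X)$$
over $p$-layouts $X\subset S$.

A *map* is any function $F:\Omega\to\mathbb R^2$. We write $D(x,y)=|F(x)-F(y)|$. The planar model minimizes
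$$f(Y)=\sum_i\omega_i\operatorname{dist}(F(x_i),Y)$$
over $p$-layouts $Y\subset\mathbb R^2$. We denote the two minimum values by $g^*$ and $f^*$.

### Cost error

A planar facility may fall outside $F(\Omega)$, so a rule is needed for returning to the sphere. A *reading rule* $G$ is any function from planar $p$-layouts to spherical $p$-layouts. It may depend on $F$ and $p$, but not on the demand. It may, for example, correct a known bias of the projection. The *cost error* of $F$ is
$$\mathcal E_p(F)=\inf_G\ \sup\ \frac{g(G(Y))-g^*}{W},\tag{1}$$
where the supremum is over all demands and all optimal layouts $Y$ of the planar model.

Rescaling $F$ does not change this error, and shrinking $\Omega$ cannot increase it. There are $p$ points such that all of $S$ is within $Cp^{-1/2}$ of them. A rule that always returns these points gives
$$g^*\le CWp^{-1/2},\qquad \mathcal E_p(F)\le Cp^{-1/2}.\tag{2}$$

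## 3. ATTAINABLE ERRORS

In this section $W=1$. The first two maps are defined on all of $S$, so they apply to every $\Omega$.

### Closing facilities

**Property 1.** *Let $T$ be a subset of the plane or the sphere that is covered by at most $p/2$ sets of diameter at most $Cp^{-1/2}$. Let $Y\subset T$ be a $p$-layout and $\Pi\subset T$ a finite set. Then $Y\cup\Pi$ contains a $p$-layout whose cost exceeds that of $Y\cup\Pi$ by at most $2C|\Pi|p^{-3/2}$.*

*Proof.* Suppose $|Y\cup\Pi|=p+q$ with $q>0$. Assign each customer to a nearest facility. Protect one facility in each covering set that contains any. Among the at least $p/2+q$ others, close the $q$ that serve the least weight. Together they serve at most $2q/p$. Each of their customers can reach a protected facility by traveling at most $Cp^{-1/2}$ farther. □

### A map with gores

Divide $S$ by meridians into $k\ge3$ equal gores, and assign each boundary point to one gore containing it. Draw each gore by the equirectangular projection whose equator is the central meridian of that gore. This is Cassini's projection; see Snyder (1993). In its coordinates the spherical metric is $\cos^2v\,du^2+dv^2$, and the gore lies in the rectangle $|u|\le\pi/2$, $|v|\le\pi/k$. Place the $k$ rectangles at mutual distances at least $2\pi$, and call the resulting map $F_k$.

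**Proposition 1.** *For $p\ge16$ and $3\le k\le\sqrt p$,*
$$\mathcal E_p(F_k)\le C\left(k^{-2}p^{-1/2}+k^{1/2}p^{-3/4}\right).$$
*In particular, $k=\lceil p^{1/10}\rceil+2$ gives $\mathcal E_p(F_k)\le Cp^{-7/10}$.*

*Proof.* The inverse of each coordinate system extends to a 1-Lipschitz function from the plane to $S$. Read each facility $y$ by the inverse that belongs to its nearest rectangle. Then $d(x,G(y))\le|F_k(x)-y|$ for every $x$, because the right side is at least $\pi$ when $x$ belongs to another gore. Hence $g(G(Y))\le f^*$.

Let $X$ be a spherical optimum and put $\rho=k^{1/2}p^{-3/4}$. Mark points at spacing at most $\rho$ around each gore, and draw them in that gore's rectangle. They form a set $\Pi$ with $|\Pi|\le Ck/\rho$.

Gores are convex, and a curve in a gore is stretched by at most $\sec(\pi/k)$. If a customer's facility belongs to another gore, the arc to it meets the boundary of the customer's gore. Therefore
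$$f(F_k(X)\cup\Pi)\le\sec(\pi/k)\,(g^*+\rho).$$
Since $k\le\sqrt p$, Property 1 applies to the union of the rectangles. Together with (2), it gives
$$f^*\le g^*+C\left(k^{-2}p^{-1/2}+\rho+k\rho^{-1}p^{-3/2}\right).\qquad\square$$

### One map for every number of facilities

Project a cube centrally onto $S$, and divide each face into $4^j$ equal squares. Their closed images are the *cells of level $j$*. With $h=2^{-j}$, each cell is a convex spherical quadrilateral of diameter at most $Ch$. It contains a disk of radius $ch$, whose center we call the center of the cell. Assign every point of $S$ to one nested sequence of cells containing it.

**Property 2.** *There are a level $j_0$, a bounded map $F_*:S\to\mathbb R^2$, and maps $\psi_P:P\to\mathbb R^2$ for the cells $P$ of levels $j\ge j_0$, such that, with $h=2^{-j}$:*

*(i) $d(x,y)\le|\psi_P(x)-\psi_P(y)|\le(1+Ch^2)\,d(x,y)$ for $x,y\in P$;*

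*(ii) if $x$ is assigned to $P$, then $F_*(x)\in\psi_P(P)$ and $|F_*(x)-\psi_P(x)|\le Ch^3$;*

*(iii) $d(x,y)\le C|F_*(x)-F_*(y)|$ for all $x,y\in S$.*

The map $F_*$ is cut along every cell boundary of level at least $j_0$, and each further subdivision opens gaps of order $h^3$. The construction is in the Appendix.

**Proposition 2.** *$\mathcal E_p(F_*)\le Cp^{-9/14}$ for every $p$.*

*Proof.* By (iii), $F_*^{-1}$ extends to a Lipschitz function on the closure of $F_*(S)$. Let $G(y)$ be its value at a point of that closure nearest to $y$. Then
$$d(x,G(y))\le C|F_*(x)-y|\quad\text{for all }x,y.\tag{3}$$

We may assume that $p$ is large. Choose a level with $h$ comparable to $p^{-3/14}$. Let $\Pi$ be $h^3$-dense in all the curves $\psi_P(\partial P)$ of this level, with $|\Pi|\le Ch^{-4}$. Then $|\Pi|p^{-3/2}\le Ch^3$. We apply Property 1 in a fixed disk containing the whole construction.

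Let $X$ be a spherical optimum. Either a customer and its facility are assigned to the same cell, or the arc between them meets the boundary of the customer's cell. Thus (i) and (ii) give $f(F_*(X)\cup\Pi)\le g^*+Ch^3$. By Property 1,
$$f^*\le g^*+Ch^3.\tag{4}$$

Now let $Y$ be a planar optimum. We may ignore unused facilities, and the others lie in the disk. Let $y_i$ serve $x_i$, and let $P$ be the cell of $x_i$. Let $z_i$ be the last point of $\psi_P(P)$ on the segment from $F_*(x_i)$ to $y_i$. Either $z_i=y_i$ or $z_i\in\psi_P(\partial P)$. Hence
$$f(Y\cup\Pi)\le f^*-\sum_i\omega_i|z_i-y_i|+h^3,$$
and Property 1 yields $\sum_i\omega_i|z_i-y_i|\le Ch^3$.

Interior points of $P$ are assigned to $P$. So some $x_i'$ assigned to $P$ satisfies $|F_*(x_i')-z_i|\le Ch^3$. Apply (i) and (ii) to $x_i,x_i'$, and apply (3) to $x_i',y_i$. This gives
$$d(x_i,G(y_i))\le|F_*(x_i)-z_i|+C|z_i-y_i|+Ch^3.$$
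Summing and using (4), we obtain $g(G(Y))\le g^*+Ch^3$. □

### Correcting the weights

The next procedure lies outside definition (1), because it changes the weights.

**Proposition 3.** *Let the demand lie on the Northern Hemisphere, and let $\phi_i$ be the latitude of $x_i$. Solve the planar model on the polar stereographic map with weights $\omega_i(1+\sin\phi_i)$, and apply the inverse projection. The resulting layout has spherical cost at most $g^*+C/p$.*

*Proof.* Scale the image of the hemisphere to the unit disk. The local scale is then $s(x)=1/(1+\sin\phi)$, and $D(x,y)=2\sqrt{s(x)s(y)}\sin(d(x,y)/2)$. On the hemisphere, $D$ and $d$ are therefore comparable, and
$$D(x,y)/s(x)=d(x,y)+O(d(x,y)^2).\tag{5}$$
The used planar facilities lie in the disk. By reflection in the equator, a spherical optimum may be taken in the hemisphere.

For an optimum of either model, let $r_i$ be the distance from customer $i$ to its facility. Add a $\rho$-dense set of $O(\rho^{-2})$ points, where $0<\rho\le\pi$. Property 1 and the bound $Cp^{-1/2}$ on the optimal cost give
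$$\sum_i\omega_i(r_i-\rho)_+\le C\min\left(p^{-1/2},\ \rho^{-2}p^{-3/2}\right).$$
Integration over $\rho$ yields $\sum_i\omega_ir_i^2\le C/p$. By (5), transferring either optimum to the other model raises its cost by at most $C/p$. Combining the two inequalities proves the claim. □

## 4. UNAVOIDABLE ERRORS

### Test demands

For the lower bounds we may assume that $\Omega$ is a closed spherical disk of radius at most $\pi/4$.

A point $x\in\Omega$ has a position on two *sides*: $x$ on the sphere and $F(x)$ on the map. A set is *$t$-separated* if its mutual distances are at least $t$. A *$t$-net* $N$ is a maximal $t$-separated subset of $\Omega$ on the sphere. For small $t$, its size is comparable to $t^{-2}$, and every point of $\Omega$ is within $t$ of it. On either side, a disk of radius $\rho\ge t$ contains at most $C(\rho/t)^2$ points of a $t$-separated set.

Put $\ell=c_1p^{-1/2}$, where the constant $c_1$ is so small that the following holds for $t\le\ell$.

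(P) On either side, $10p$ disks of radius $20\ell$ contain fewer than $|N|/10$ points of any set that is $t$-separated on that side.

We call $(p,t)$ *accurate* for $F$ if
$$p^{-3/4}\le t\le\varepsilon_*p^{-1/2},\qquad \mathcal E_p(F)<t/K.$$
The constant $K>32$ is fixed in the proof of Property 5. The small constant $\varepsilon_*$ is fixed last, and no constant in Properties 3–8 depends on it. Neither $K$ nor $\varepsilon_*$ depends on $F$.

In Properties 3–6, $(p,t)$ is accurate and $N$ is any $t$-net. We write $E=t/K$ and $\varepsilon=t\sqrt p$, and fix a reading rule $G$ with error at most $E$.

**Property 3.** *If $Y$ is a planar optimum for some demand and $F(x)\in Y$, then $d(x,G(Y))\le E$. Moreover, $F$ is one-to-one on $N$.*

*Proof.* Add weight $\omega$ at $x$. The layout $Y$ remains optimal, and the spherical optimum is at most $\pi W$. So $\omega\,d(x,G(Y))\le\pi W+E(W+\omega)$. Now let $\omega\to\infty$.

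If two net points had the same image, some $p+1$ net points would have a planar layout $Y$ of zero cost. Each would be within $E$ of $G(Y)$, which is impossible because $t>2E$. □

The next Property turns accuracy of the location model into accuracy of distances. Its test demand consists of $2n$ pairs, of which only $n$ can receive a second facility.

**Property 4.** *Let $N'\subset N$ contain at least half of $N$ and be $t$-separated on the map. Let $t\le R\le4\ell$ and $n\le p/3$. Take $2n$ pairs of distinct points of $N'$, such that points of different pairs are at least $2R$ apart on both sides. Denote the lengths of the pairs by $d_i$ and $D_i$, and put*
$$v_i=\frac{\min(d_i,R)}{\min(D_i,R)}.$$
*If $D_i\le R$ for $i\le n$ and $d_i\le R$ for $i>n$, then*
$$\sum_{i\le n}v_i-\sum_{i>n}v_i\le4E\left(\frac p\ell+\sum_{i\le2n}\frac1{\min(D_i,R)}\right).$$

### Structure of an accurate map

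**Property 5.** *Fix $0<\eta\le1/200$. For suitable $K$ and $\varepsilon_*$, there are a rescaling of $F$ and a set $Z\subset N$ with $|Z|\le C\varepsilon p$ such that*
$$d(x,y)\le D(x,y)\le(1+\eta)\,d(x,y)$$
*whenever $x,y\in N\setminus Z$ and $\min(d,D)\le1000t$.*

We use this for one absolute value of $\eta$, chosen in the proof of the next Property.

**Property 6.** *There are a rescaling of $F$ and a set $B\subset N$ with $|B|\le C\varepsilon p$ such that the following hold.*

*(a) If $x,y\in N\setminus B$ and $\min(d,D)\le100t$, then $d/2\le D\le2d$.*

*(b) If $x\in N\setminus B$, then on either side every point within $100t$ of $x$ is within $3t$ of a point of $N$.*

*(c) For $x\in N\setminus B$, let $e(x)$ be the largest value of $\min(|D(x,y)-d(x,y)|,\ell)$ over those $y\in N\setminus B$ for which $d(x,y)$ or $D(x,y)$ lies in $[\ell/2,2\ell]$. Put $e(x)=0$ if there is no such $y$. Then $\sum_xe(x)\le C/t$.*

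*Statements (a) and (b) remain true after a further rescaling by any factor in $[0.9,1.1]$.*

The set $B$ plays the role of cuts, of total length about $t|B|\le Ct^2p^{3/2}$. Away from them, the average relative distortion at scale $\ell$ is $O(\varepsilon)$. Curvature prevents both quantities from being too small.

**Property 7.** *Let $h$ and $t/h$ be sufficiently small. For every map and every $t$-net, at least $ch^2/t^4$ pairs of net points satisfy $d\le h$ and $|D-d|\ge ch^3$.*

**Property 8.** *Let $(p_j,t_j)$ be accurate for $F$ for $0\le j\le J$, and put $\varepsilon_j=t_j\sqrt{p_j}$. Suppose that $t_j=2^{-j}t_0$, that $p_j\le p_{j+1}\le4p_j$, and that $\sum_j\varepsilon_j\le\varepsilon_*$. Then for $0<h\le c$,*
$$h\,t_0^2p_0^{3/2}+\frac{\varepsilon_J+\sum_{j=1}^J\varepsilon_j^3}{h^2}+\frac{t_0+p_J^{-1/2}}{h^3}\ \ge\ c.\tag{6}$$
*The constants do not depend on $J$.*

Up to constants, the first term bounds the fraction of segments of length $h$ that meet a cut. The second compares the distortion along the other segments with the amount $h^3$ that curvature requires. The third accounts for their endpoints. Properties 4–8 are proved in the Appendix.

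### Proof of the result (r1)

**Proposition 4.** *If $F$ is continuously differentiable with nonsingular differential near an interior point of the region, then $\liminf_{p\to\infty}p^{1/2}\mathcal E_p(F)>0$.*

*Proof.* Here constants may depend on $F$. Shrink $\Omega$ to a disk on which $F$ is continuously differentiable and bi-Lipschitz, and rescale so that $D\ge d$. The stretch of a unit tangent vector is not constant, since the sphere is not locally isometric to the plane. So there are numbers $u>u'$ and two disjoint small disks, each with an open cone of directions, with the following property. Pairs in the first disk with direction in its cone have $d/D\ge u$, and the corresponding pairs in the second have $d/D\le u'$.

Let $t=\alpha p^{-1/2}$, with $\alpha$ small and $p$ large, and suppose that $\mathcal E_p(F)<t/K$. In each disk choose $n$ such pairs of net points, where $cp\le n\le p/3$. We can arrange that $c\ell\le d\le D\le\ell$ for each pair, and that different pairs are at least $2\ell$ apart. Property 4 with $R=\ell$ gives $u-u'\le C\alpha$. This is false for small $\alpha$. □

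Together with (2), this proves (r1).

### Proof of the result (r2)

**Proposition 5.** *There are $c>0$ and $p_*$, depending only on the region, such that $\mathcal E_p(F)\ge cp^{-7/10}$ for every map $F$ and every $p\ge p_*$.*

*Proof.* Put $t=\alpha p^{-7/10}$ and suppose that $\mathcal E_p(F)<t/K$. For large $p$, the pair $(p,t)$ is accurate. With $J=0$ and $h=p^{-1/10}$, inequality (6) becomes
$$\alpha^2+\alpha+\alpha p^{-2/5}+p^{-1/5}\ge c.$$
This fails when $\alpha$ is a small constant and $p$ is large. □

Propositions 1 and 5 prove (r2).

### Proof of the result (r3)

**Proposition 6.** *There is $c>0$, depending only on the region, such that every map $F$ satisfies $\mathcal E_p(F)\ge cp^{-9/14}$ for infinitely many $p$.*

*Proof.* Suppose that $\mathcal E_p(F)<\alpha p^{-9/14}/K$ for all large $p$. Take $t_0$ small, and put
$$t_j=2^{-j}t_0,\qquad p_j=\left\lceil(\alpha/t_j)^{14/9}\right\rceil,\qquad h=t_0^{1/3}/\alpha.$$
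Up to absolute factors, $\varepsilon_j$ equals $\alpha^{7/9}t_j^{2/9}$ and $t_j^2p_j^{3/2}$ equals $\alpha^{7/3}t_j^{-1/3}$. If $t_0$ is small enough, the hypotheses of Property 8 therefore hold for every $J$. Letting $J\to\infty$ in (6), we get
$$C\alpha^{4/3}+C\alpha^{13/3}+\alpha^3\ge c.$$
This fails when $\alpha$ is a small constant. □

Propositions 2 and 6 prove (r3).

## 5. CONCLUSIONS

With unchanged weights, the worst-case cost error of a flat map has three sharp exponents. They are $1/2$ for a fixed smooth nonsingular projection, $9/14$ for the best map used for all $p$, and $7/10$ for the best map chosen for a given $p$. Thus interruption improves the order of the error, and knowing the number of facilities improves it again. Ordinary gores already attain the best order. On a hemisphere, a simple correction of the weights does better than any map can do alone.

These results are asymptotic, and we have not optimized the constants. It remains to find the best constants, to determine the error for a fixed smooth demand density, and to decide whether $p^{-1}$ is the best order when the weights may be corrected.

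## APPENDIX

We write $\log_o$ for the azimuthal equidistant projection centered at $o$, and $\exp_o$ for its 1-Lipschitz inverse. On a small disk of radius $r$ about $o$, the projection multiplies distances by factors between $1$ and $r/\sin r$. A *segment* on the sphere is a shorter great circle arc.

### Proof of Property 2

Fix a large $\kappa$, and then a large $j_0$ with $\kappa4^{-j_0}\le1$. For a cell $P$ of level $j$ with center $o$, the map $\psi_P$ will be $(1+\kappa h^2)\log_o$ followed by a rigid motion. This gives (i). At level $j_0$, choose the motions so that the images of the cells are at mutual distances at least 1.

Let $P'$ be one of the four subcells of $P$, with center $o'$. The transition $\log_o\circ\exp_{o'}$ depends smoothly on the centers and is the identity when they coincide. In orthonormal coordinates, its derivative at zero is therefore within $O(h^2)$ of an isometry by the stretch bound above, and its second derivatives are $O(h)$. Taylor's formula gives a linear isometry $\Lambda$ such that, on $P$,
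$$\psi_P(x)=\psi_P(o')+(1+\kappa h^2)\Lambda\log_{o'}x+O(h^3).$$
The implied constant does not depend on $\kappa$. Define
$$\psi_{P'}(x)=\psi_P(o')+(1+\kappa h^2/4)\Lambda\log_{o'}x.$$

Put $\gamma=(1+\kappa h^2/4)/(1+\kappa h^2)$, so that $1-\gamma\ge3\kappa h^2/8$. For $x\in P'$ let $\hat x=\exp_{o'}(\gamma\log_{o'}x)$. Then $\psi_{P'}(x)=\psi_P(\hat x)+O(h^3)$.

As a vector in $\mathbb R^3$, the point $\hat x$ is a nonnegative combination of $x$ and $o'$, and the coefficient of $o'$ is at least $1-\gamma$. Taking inner products with the inward normals of the sides of $P'$ shows that $\hat x$ is at least $c\kappa h^3$ from $\partial P'$, with $c$ independent of $\kappa$. For large $\kappa$, it follows that $\psi_{P'}(x)=\psi_P(\tilde x)$ for some $\tilde x\in P'$ at least $h^3$ from $\partial P'$.

Thus the images of the four subcells lie in $\psi_P(P)$, at mutual distances at least $h^3$. Also $|\psi_{P'}-\psi_P|\le Ch^3$ on $P'$, now that $\kappa$ is fixed. Define $F_*(x)$ as the limit of $\psi_P(x)$ along the cells assigned to $x$. This gives (ii).

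Let $x\ne y$, and let $j\ge j_0$ be the last level at which they are assigned to the same cell. Then $D\ge h^3$ and $d\le D+Ch^3\le CD$. If they are already in different cells at level $j_0$, then $D\ge1$ and $d\le\pi$. This proves (iii). □

### Proof of Property 4

Using (P), choose successively $p-3n$ *background points* in $N'$. On both sides, they are to be at least $8\ell$ from one another and from all points of the pairs. Give each weight $1/(4\ell)$. Give both points of pair $i$ weight $1/\min(D_i,R)$.

Let $A$ consist of all these points except one point from each of the first $n$ pairs. Then $|A|=p$ and $f(F(A))=n$. We claim that $F(A)$ is a planar optimum.

On the map, surround each pair by its open $R$-neighborhood, and each background point by its open $4\ell$-neighborhood. These neighborhoods are disjoint. A customer served from outside its neighborhood pays at least 1. Consequently a pair pays at least 2 if its neighborhood contains no facility. By the triangle inequality it pays at least 1 if the neighborhood contains exactly one.

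So for each pair, its cost plus the number of facilities in its neighborhood is at least 2. For each background point this sum is at least 1. Every $p$-layout therefore costs at least $4n+(p-3n)-p=n$, proving the claim.

By Property 3, $G(F(A))$ consists of one point within $E$ of each point of $A$. Hence $g(A)-g^*\le2EW$. We have $g(A)\ge\sum_{i\le n}v_i$. Omitting instead one point from each of the last $n$ pairs shows that $g^*\le\sum_{i>n}v_i$. Substituting the value of $W$ finishes the proof. □

### Proof of Property 5

Put $Q=\max(384,8/c_1)$ and $m=\lceil Mtp^{3/2}\rceil$, where the constant $M\ge1$ is chosen in Step 2. For small $\varepsilon_*$ we have $m\le p/3$, and $m/|N|$ is as small as we wish.

*Step 1: finding a scale.* Remove from $N$ a closest pair on the map, and repeat until $m$ pairs have been removed. Let $H$ be the set of removed points and $N'=N\setminus H$. By Property 3 we can rescale so that the least map distance in $N'$ is $t$. Each removed pair then has $D\le t$. We claim that
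$$N'\text{ contains }m\text{ disjoint pairs with }D\le Qt.\tag{7}$$

Suppose not. Delete a maximal family of disjoint such pairs, so that all remaining map distances exceed $Qt$. Next delete the remaining points within $Qt/2$ of $H$ on the map. There is at most one for each point of $H$. At least $|N|-6m$ points survive.

Every net point has another within spherical distance $3t$, and it has only boundedly many such neighbors. So $N$ contains $c|N|$ disjoint pairs with $d\le3t$, and we can choose $m$ of them among the survivors. By (P), scaled by $Q$, we can then choose $p-3m$ further survivors. On the map, these are to be at least $Q\ell$ from one another, from the chosen pairs, and from $H$. Let $A$ be the set of all $p-m$ chosen points.

Give weight 1 to each point of $H$, weight $1/24$ to each paired point of $A$, and weight $t\sqrt p$ to every other point of $A$. Then $W\le4m$. For $a\in A$, let $2\rho_a$ be its map distance to the nearest other demand point. The choice of $Q$ gives $\omega_a\rho_a\ge4t$.

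Opening facilities at $F(A)$ and at one point of each removed pair shows that $f^*\le mt$. Let $Y$ be a planar optimum. Suppose that $a\in A$ is served by $y\ne F(a)$. There are two cases.

- If $|F(a)-y|\ge\rho_a$, then $a$ pays at least $4t$.
- If $|F(a)-y|<\rho_a$, then the other customers of $y$ have total weight at least $\omega_a$. Otherwise moving $y$ to $F(a)$ would reduce the cost. These customers together pay at least $4t$. Different points $a$ in this case have different facilities $y$.

Each case occurs at most $m/4$ times. By Property 3, at least $p-3m/2$ facilities of $G(Y)$ are within $E$ of $A$, and hence at least $t/2$ from $H$. There are at most $3m/2$ other facilities, each closer than $t/2$ to at most one point of $H$. Thus $g(G(Y))\ge mt/4$.

On the other hand, opening all demand points except one from each pair in $A$ gives $g^*\le mt/8$. Hence $mt/8\le EW\le4mt/K$, contrary to $K>32$. This proves (7).

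*Step 2: comparing pairs.* Put $R=3000Qt$ and $v=\min(d,R)/\min(D,R)$. A pair in $N'$ is of the *first kind* if $D\le R$, and of the *second kind* if $d\le R$. It may be of both kinds.

Suppose there are $m$ disjoint pairs of the first kind with $v\ge u$, and $m$ disjoint pairs of the second kind with $v\le u'$. The set $N'$ is $t$-separated on both sides. So each pair comes within $2R$, on one side or the other, of at most $\Delta$ pairs of these families, where $\Delta$ depends only on $Q$.

Take $M=4(\Delta+1)$. We can then greedily select $n=\lceil tp^{3/2}\rceil$ pairs from each family, with the separation required in Property 4. That Property gives
$$u-u'\le\frac4K\left(\frac1{c_1}+2\right).\tag{8}$$
Fix $K$ so that the right side is less than $\eta/(2Q)$.

Now let $u$ be the largest number for which there are $m$ disjoint pairs of the first kind with $v\ge u$. By (7), $u\ge1/Q$. Put $u'=u/(1+\eta)$, so that (8) fails. Delete a maximal disjoint family of pairs of the first kind with $v>u$, and a maximal disjoint family of the second kind with $v\le u'$. Each family has fewer than $m$ pairs. Their points together with $H$ form a set $Z$ with $|Z|\le6m\le C\varepsilon p$.

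Consider a pair outside $Z$. If $d\le1000t$, then $\min(D,R)<d/u'\le2000Qt$, so $D<R$. If $uD\le1000t$, then $D<R$ and $\min(d,R)\le uD$, so $d<R$. In either case the pair is of both kinds, and $u'<d/D\le u$. Replacing $F$ by $uF$ proves the Property. □

### Proof of Property 6

Start with the scale of Property 5. Let $B$ consist of the net points within spherical distance $500t$ of $Z$ or of $\partial\Omega$. Since $t^2p^{3/2}\ge1$, we have $|B|\le C(|Z|+1/t)\le C\varepsilon p$. The set $N\setminus B$ is $t$-separated on both sides.

*Step 1: the image has no small holes.* Let $x\in N\setminus B$. For the coordinates $\xi=\log_xy$ of net points $y$ within $500t$ of $x$, put $\Phi(\xi)=F(y)-F(x)$. By Property 5, for small $t$ the function $\Phi$ changes distances by $O(\eta t)$. As $\Phi(0)=0$, it changes inner products by $O(\eta t^2)$. The implied constants in this step are absolute.

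Choose such points $\xi_1,\xi_2$ within $2t$ of $(400t,0)$ and $(0,400t)$. Gram–Schmidt orthogonalization gives a linear isometry $\Lambda$ with $|\Phi(\xi_i)-\Lambda\xi_i|=O(\eta t)$. For every $\xi$, the inner products of $\Phi(\xi)-\Lambda\xi$ with $\Lambda\xi_1$ and $\Lambda\xi_2$ are then $O(\eta t^2)$. Hence $|\Phi(\xi)-\Lambda\xi|=O(\eta t)$.

Fix $\eta$ so that this is at most $t/2$. Since $N$ is $t$-dense in $\Omega$, we obtain:

(b′) On either side, every point within $400t$ of a point of $N\setminus B$ is within $2t$ of a point of $N$.

*Step 2: points far from $B$.* Call a net point *deep* if it is farther than $40\ell$ from $B$ on both sides. At most $C|B|(\ell/t)^2\le C\varepsilon t^{-2}$ net points are not deep. We claim that, for deep $x$ and any other $y\in N$,
$$\min(d,D)\le16\ell\quad\Longrightarrow\quad 1/1.05\le d/D\le1.05.\tag{9}$$

Take the segment from $x$ to $y$ on the side where it is shorter. If its length is at most $200t$, apply Property 5. Otherwise divide it into equal steps of length between $100t$ and $200t$. By (b′), we can successively choose net points within $2t$ of the division points, beginning with $x$ and ending with $y$. None is in $B$, because $x$ is deep. Consecutive points are at most $1.04$ times the step length apart. Applying Property 5 to each step and summing proves (9).

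*Step 3: average distortion.* For deep $x$, let $v^+(x)$ and $v^-(x)$ be the largest and smallest values of $d/D$ over $y\in N$ with $\ell/3\le d(x,y)\le3\ell$. Such pairs exist, and they have $\ell/4\le D\le4\ell$. Let $s$ be a median of $v^+$ over the deep points. Then $s\in[1/1.05,1.05]$. At least half of the deep points have $v^+\ge s$, and at least half have $v^-\le s$.

Take $n\le p/3$ deep points $x_i$ that are $20\ell$-separated on the sphere. By (P), we can add $n$ deep points with $v^-\le s$ while preserving this separation. By (9), all these points are more than $16\ell$ apart on the map. Pair the first $n$ with partners attaining $v^+$, and the others with partners attaining $v^-$. Property 4 with $R=4\ell$ gives
$$\sum_i\bigl(v^+(x_i)-s\bigr)\le C\varepsilon p.$$
Reversing the roles gives the same bound for $\sum_i(s-v^-(x_i))$. Apply each bound to the subfamily on which its terms are positive. With $\delta=(v^+-s)_++(s-v^-)_+$, we obtain $\sum_i\delta(x_i)\le C\varepsilon p$.

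Now go through the deep points in decreasing order of $\delta$, selecting a point unless it is within spherical distance $20\ell$ of one already selected. This selects $O(p)$ points, which split into boundedly many families of size at most $p/3$. Every deep point is within $20\ell$ of a selected point whose $\delta$ is at least as large. Therefore
$$\sum_{x\text{ deep}}\delta(x)\le C(\ell/t)^2\varepsilon p\le C\varepsilon t^{-2}.$$

Replace $F$ by $sF$. For deep $x$, (9) shows that all partners in the definition of $e(x)$ have $\ell/3\le d\le3\ell$. Hence $e(x)\le4\ell\delta(x)$. For the other points $e(x)\le\ell$. So $\sum e(x)\le C\ell\varepsilon t^{-2}\le C/t$, which is (c).

Even with a further factor in $[0.9,1.1]$, the total rescaling from Property 5 lies in $[0.85,1.16]$. Thus (a) and (b) follow from Property 5 and (b′). □

### Proof of Property 7

We use Legendre's theorem; see Todhunter (1886). Suppose that a spherical triangle has sides $O(h)$ and angles bounded away from $0$ and $\pi$. Then each angle exceeds the corresponding angle of the planar triangle with the same sides by one third of the area, up to $O(h^4)$.

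Choose a net point $o$ in the disk concentric with $\Omega$ and of half its radius. Fix three points at distance $h/2$ from $o$, in directions $120^\circ$ apart. Choose net points $x_1,x_2,x_3$ within $h/100$ of them. This produces at least $ct^{-2}(h/t)^6$ quadruples, each of diameter at most $h$.

The three spherical angles at $o$ are within $3^\circ$ of $120^\circ$ and sum to $2\pi$. By Legendre's theorem, the corresponding angles of planar triangles with the same sides sum to at most $2\pi-ch^2$.

Suppose that all six pairs satisfy $|D-d|<c'h^3$. By the law of cosines, the three angles at $F(o)$ differ from those planar angles by $O(c'h^2)$. For small $c'$, their sum is less than $2\pi$ and each is obtuse. But three planar rays with pairwise obtuse angles have angle sum $2\pi$.

Every quadruple therefore contains a pair with $|D-d|\ge c'h^3$. Each pair belongs to at most $C(h/t)^4$ quadruples, and the count follows. □

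### Proof of Property 8

We may assume that $t_0+p_J^{-1/2}\le h^3$, since otherwise (6) is immediate. Choose nested $t_j$-nets $N_0\subset\dots\subset N_J$. Property 6 supplies sets $B_j$, functions $e_j$, and scale factors $s_j$. Put $\ell_j=c_1p_j^{-1/2}$.

*Step 1: a common scale.* Only a fraction $O(\varepsilon_j)$ of $N_j$ is within spherical distance $2\ell_j$ of $B_j\cup B_{j+1}$. By (c) and Markov's inequality, some other point $x\in N_j$ has both $e_j(x)\le Ct_j$ and $e_{j+1}(x)\le Ct_j$. Take $y\in N_j$ with $\ell_j/2\le d(x,y)\le\ell_j$.

Since $\ell_j/2\le\ell_{j+1}\le\ell_j$, this pair occurs in (c) at both levels. Also $Ct_j<\ell_{j+1}$ for small $\varepsilon_*$. Hence both $s_jD(x,y)$ and $s_{j+1}D(x,y)$ are within $Ct_j$ of $d(x,y)$, and so $s_{j+1}/s_j=1+O(\varepsilon_j)$.

As $\sum\varepsilon_j\le\varepsilon_*$, all ratios $s_J/s_j$ lie in $[0.9,1.1]$. Replace $F$ by $s_JF$. Now (a) and (b) hold at every level, and (c) holds at level $J$. Write $\ell=\ell_J$ and $e=e_J$.

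*Step 2: random segments.* Fix one side. Let $\sigma$ be the distance on that side and $\tau$ the distance on the other. Until Step 5, positions and segments are taken on the fixed side.

By (a), $N_0\setminus B_0$ is $t_0/2$-separated. Let $\mathcal P$ be the set of its pairs $(x,y)$ with $\sigma(x,y)\le15h$. Then $|\mathcal P|\le Ch^2/t_0^4$. For each pair choose $\xi$ and $\xi'$ independently and uniformly in the disks of radius $t_0/4$ about $x$ and $y$. Let $I$ be the segment joining them. For every point $z$ and every $0<\rho\le h$,
$$\sum_{\mathcal P}\Pr(I\text{ comes within }\rho\text{ of }z)\le C\rho h^3/t_0^4.\tag{10}$$

To see this, note that the small disks have disjoint interiors. The sum is therefore at most $Ct_0^{-4}$ times the measure of all endpoint pairs whose segment has length at most $16h$ and comes within $\rho$ of $z$. If $\xi$ is at distance $a\le17h$ from $z$, then $\xi'$ lies in a sector of area at most $Ch^2\rho/a$. Integrating over $\xi$ proves (10).

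Call a pair *clear* if the segment from $x$ to $y$ stays farther than $5t_0$ from $B_0$. This segment and $I$ are within $t_0$ of each other. Applying (10) with $\rho=6t_0$ shows that
$$\text{at most }C|B_0|h^3/t_0^3\text{ pairs in }\mathcal P\text{ are not clear.}\tag{11}$$

*Step 3: following a clear segment.* Fix a clear pair and its segment $I$. A *$j$-cover* of $z\in I$ is a point of $N_j\setminus B_j$ within $3t_j$ of $z$.

The points $x,y$ are 0-covers of the ends of $I$, and $I$ stays farther than $4t_0$ from $B_0$. Moving along $I$ in steps of at most $t_0$ and using (b), we find a 0-cover of every point. By (a), any 0-covers $w,w'$ of points $z,z'\in I$ satisfy
$$\tau(w,w')\le14\bigl(\sigma(z,z')+t_0\bigr).\tag{12}$$

Let $U$ be the set of points of $I$ within $6t_j$ of $B_j$ for some $1\le j\le J$. Suppose that $z\in I\setminus U$ has a $j$-cover $w_j(z)$, where $j<J$. This cover lies in $N_{j+1}\setminus B_{j+1}$. By (b) there is a $(j+1)$-cover $w_{j+1}(z)$, and (a) gives $\tau(w_j(z),w_{j+1}(z))\le18t_{j+1}$. Thus $z$ has covers at all levels, with $\tau(w_j(z),w_J(z))\le18t_j$.

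It follows that, for $z,z'\in I\setminus U$,
$$\tau(w_J(z),w_J(z'))\le C\bigl(\sigma(z,z')+t_J\bigr).\tag{13}$$
Indeed, if $\sigma(z,z')>t_0$, pass to the 0-covers and use (12). Otherwise take the largest $j\le J$ with $\sigma(z,z')\le t_j$, pass to the $j$-covers, and use (a).

*Step 4: adding the distortions.* Mark points along $I$ at spacing $\ell$, with a uniformly random offset. Discard the marks in $U$, and let $\nu$ be their number. Join $x$ to $y$ through the $J$-covers of the remaining marks.

Suppose that two adjacent marks $z,z'$ both remain. Their covers have $\sigma$-distance within $6t_J$ of $\ell$. By (13), their $\tau$-distance is at most $C\ell$. By the definition of $e$, it is therefore at most $\ell+6t_J+Ce(w_J(z))$.

All other links, including the end links, have total $\tau$-length at most $C(\nu\ell+\ell+t_0)$, by (12) and (13). This bound also covers the case in which no mark remains. Since $t_J/\ell=\varepsilon_J/c_1$, we obtain
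$$\bigl(\tau(x,y)-\sigma(x,y)\bigr)_+\le C\Bigl(t_0+\ell+h\varepsilon_J+\nu\ell+\sum_{z\text{ remaining}}e(w_J(z))\Bigr).\tag{14}$$

We average (14) and sum over the clear pairs. The mean of $\nu\ell$ over the offset is the length of $U$. A point of $B_j$ contributes at most $12t_j$ to this length, and only when $I$ comes within $6t_j$ of it. By (10), the total contribution of $\nu\ell$ is at most
$$C\frac{h^3}{t_0^4}\sum_{j=1}^J|B_j|t_j^2\le C\frac{h^3}{t_0^4}\sum_{j=1}^J\varepsilon_j^3.$$

The mean number of marks covered by a given $w\in N_J\setminus B_J$ is at most $6t_J/\ell$. It is zero unless $I$ comes within $3t_J$ of $w$. By (10) and (c), the last sum in (14) contributes at most
$$C\frac{h^3}{t_0^4}\frac{t_J^2}{\ell}\sum_we(w)\le C\frac{h^3}{t_0^4}\varepsilon_J.$$
Consequently
$$\sum_{\text{clear pairs}}(\tau-\sigma)_+\le C\frac{h^2}{t_0^4}\,\Gamma,\qquad \Gamma=t_0+\ell+h\Bigl(\varepsilon_J+\sum_{j=1}^J\varepsilon_j^3\Bigr).\tag{15}$$

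*Step 5: using both sides.* Consider the pairs of $N_0$ with $d\le h$. At most $C|B_0|h^2/t_0^2$ of them meet $B_0$. If one of the others is clear on the sphere, then (12) gives $D\le15h$, so it also belongs to $\mathcal P$ on the map. By (11), all but $C|B_0|h^3/t_0^3$ of the pairs are therefore clear on both sides.

Apply (15) on each side. Among the pairs clear on both sides, at most $Ch^2t_0^{-4}\,\Gamma/h^3$ have $|D-d|\ge ch^3$. Property 7 now gives
$$c\,\frac{h^2}{t_0^4}\le\frac{|B_0|h^3}{t_0^3}+\frac{h^2}{t_0^4}\,\frac{\Gamma}{h^3}.$$
Dividing by $h^2/t_0^4$ and using $|B_0|\le Ct_0p_0^{3/2}$ proves (6). □
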